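# The Price of Few Resets in Sparse System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many sample trajectories are needed to identify a sparse linear time-invariant system when the trajectories may be long. Fattahi and Sojoudi showed, under incoherence and conditioning assumptions, that $O(k\log n)$ short trajectories suffice in dimension $n$ with $k$ nonzero elements per row. We show that the factor $\log n$ can be traded for trajectory length, whereas trading away the factor $k$ has an exponential price.

Consider systems started at rest, with identity input matrix and standard Gaussian inputs and disturbances. Let the state matrix have at most $k$ nonzero elements per row, each of magnitude between $1/2$ and $1$. With $d\le k/2$ trajectories, the total number of samples needed to recover its support is $\min\{n,k^{k/d}\}$, up to a fixed power of $k$ and a factor $\log n$. The lower bound holds for every estimator and every open-loop input with unit power per channel, even if the state matrix is nilpotent. In particular, stable systems with $k=O(\log n/\log\log n)$ can require a single trajectory of length $n^{1-o(1)}$, although $k+2$ trajectories of length $O(\log^2 n)$ suffice. Our upper bounds use exhaustive search.

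## I. Introduction

Restarting a large dynamical network is usually far more expensive than observing it for one more step. The cost of an identification experiment therefore has two parts: the number $d$ of trajectories and their length $T$. Fattahi and Sojoudi [1] proved that a regularized least-squares estimator recovers a sparse system from $d=O(k\log n)$ trajectories of constant length, under incoherence and conditioning assumptions. Their result does not need stability, and it restricts only the rows of the system matrices. Following [2], it uses a single transition from each trajectory. One may hope that, by using all transitions, a few longer trajectories would do equally well.

The existing single-trajectory results with logarithmic length support this hope under further assumptions. They require a contractive state matrix [3], a symmetric stable one [4], or an estimate $\|A^t\|_2\le C\rho^t$ whose constants enter the sample complexity [5]. Whether this last dependence is fundamental is raised in [5, Remark 2]; see also [6]. Mixing is known to be unnecessary for unstructured marginally stable systems [7], and stability is unnecessary for finite model classes [8].

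The closest work on the trade-off between $d$ and $T$ is by Tu, Frostig and Soltanolkotabi [9]. For dense regression on marginally stable covariates, they find a transition at $d\asymp n$, below which the error deteriorates by a factor of order $n/d$. Lower bounds for identification based on the controllability Gramian appear in [10]. The exponential lower bounds of Tsiamis and Pappas [11] rely on states that are barely excited. These Gramian-based arguments give no such hardness when every state has its own disturbance and its own actuator.

In this work, we determine the trade-off for row-sparse systems with bounded elements, identity input matrix and isotropic Gaussian noise. For $d\le k/2$ and large $n$, the optimal total number of samples is
$$dT=k^{k/d+O(1)}\log n .$$
In the worst case, therefore, trajectories of length $k^{O(1)}\log n$ suffice only if $d=\Omega(k)$. To our knowledge, no lower bound that is superpolynomial in the sparsity was known for fully excited systems. We also show that the logarithm can be removed from the number of trajectories in [1], with unknown input matrix and without incoherence.

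Several ingredients have precedents.

- Repeated explosive eigenvalues are known to make the sample Gram matrix degenerate and least squares inconsistent [12], [13]. We amplify this effect with a sparse network until it defeats every estimator, and then embed the network in a nilpotent one.
- The entropy calculation is in the spirit of the converse bounds in [14].
- The upper bounds use Gaussian noise splitting [15], blocking in time [7], and conditional variances in place of condition numbers [16].
- Theorem 3 adapts the idea that a support shared by many regressions can be found from $k+1$ measurements of each [17]; see also [18].

**Notations:** The symbol $\|M\|_\infty$ denotes the largest absolute element of $M$, and $\|a\|_0$ the number of nonzero elements of $a$. The columns of $X$ indexed by $J$ form $X_J$. We write $\mathrm{dist}$ for Euclidean distance, $\mathcal H$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. The letters $c$ and $C$ denote positive absolute constants. State $v$ *reads* state $v'$ with weight $\omega$ if $A_{vv'}=\omega$.

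## II. Problem Formulation

Consider the system
$$x[t+1]=Ax[t]+Bu[t]+w[t],\qquad x[0]=0, \tag{1}$$
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and the disturbances $w[t]\sim N(0,\Sigma_w)$ are independent. We observe $\{(x^{(i)}[t],u^{(i)}[t])\}_{t=0}^T$ for $i=1,\dots,d$, with $T\ge2$ and independent disturbances across trajectories.

For $3\le k\le n$ and $0<t_{\min}\le 1/2$, let $\mathcal C(n,k,t_{\min})$ be the set of matrices $A$ with at most $k$ nonzero elements per row, each of magnitude in $[t_{\min},1]$. Except in Theorem 3, we make the following assumption.

**Assumption 1.** It is known to the estimator that $B=I$ and $\Sigma_w=I$.

An input design is *admissible* if its law does not depend on $A$, it is independent of the disturbances, and $\mathbb E\,u_v^{(i)}[t]^2\le1$ for all $i,v,t$. It may be deterministic or arbitrarily correlated. The input is *white* if its elements are independent $N(0,1)$ variables.

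Define $N^*(d)$ as the smallest value of $dT$ for which some estimator, using $d$ trajectories with white input, recovers the support of every $A\in\mathcal C(n,k,t_{\min})$ with probability at least $2/3$.

This class is favorable for the method of [1]. With $T=2$ and white input, the regressor $(x[1],u[1])$ has covariance $\mathrm{diag}(2I,I)$, which is perfectly incoherent and has condition number $2$.

## III. Main Results

The first theorem is our lower bound.

**Theorem 1 (lower bound).** *Suppose that Assumption 1 holds. Let $h$ and $p$ be integers with $2\le h\le k/d$ and $p\ge e^{20}k$, and put $g=k^{h-1}$. Suppose that*
$$n\ge 2pg,\qquad dT\le \frac{g\log(p/k)}{42\,t_{\min}^2}. \tag{2}$$
*Then the following statements hold for every admissible input and every estimator:*

1. *For some $A\in\mathcal C(n,k,t_{\min})$, the estimator fails to recover the support of $A$ with probability at least $1/2$.*
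2. *If $n\ge p(2g+4k^3T)$, this matrix $A$ can be chosen nilpotent.*

An estimate with $\|\hat A-A\|_\infty<t_{\min}/2$ yields the support by thresholding, so Theorem 1 also bounds the element-wise error from below.

The obstruction is not a lack of excitation on average. Under white input, the covariance of $x[t]$ is at least $2I$ for $t\ge1$. Hence any two members of the class with different supports are at Kullback–Leibler divergence at least $t_{\min}^2d(T-1)$. The poorly excited directions are random and depend on the realized trajectories.

The next theorem shows that the exponent $k/d$ is correct. Estimate the $r$th row of $A$ by
$$\hat a_r\in\arg\min_{\|a\|_0\le k}\ \sum_{i=1}^d\sum_{t=1}^{T-1}\Big(x_r^{(i)}[t+1]-2u_r^{(i)}[t]-a^\top x^{(i)}[t]\Big)^2 . \tag{3}$$
The input is deliberately subtracted twice. This makes the regression noise independent of the entire state trajectory.

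**Theorem 2 (matching upper bound).** *Suppose that Assumption 1 holds, the input is white, $A$ has at most $k$ nonzero elements per row, and $\|A\|_\infty\le1$. Let $\epsilon,\delta\in(0,1)$. If*
$$d(T-1)\ge C\,k^2\min\{n,k^{\lfloor k/d\rfloor}\}\,\frac{\log(n/\delta)}{\epsilon^2}, \tag{4}$$
*then the estimator (3) satisfies $\|\hat A-A\|_\infty\le\epsilon$ with probability at least $1-\delta$.*

**Corollary 1.** *If $d\le k/2$ and $n\ge Ck^2$, then*
$$c\min\{n/k^2,\;k^{\lfloor k/d\rfloor-1}\}\le t_{\min}^2N^*(d)\le Ck^2\min\{n,\;k^{\lfloor k/d\rfloor}\}\log n .$$
*If, in addition, $n\ge Ck^{2\lfloor k/d\rfloor}$, then*
$$c\,k^{\lfloor k/d\rfloor-1}\log n\le t_{\min}^2N^*(d)\le C\,k^{\lfloor k/d\rfloor+2}\log n .$$

*Proof.* For the upper bounds, apply Theorem 2 with $\epsilon=t_{\min}/3$ and $\delta=1/3$, and threshold at $t_{\min}/2$.

For the first lower bound, take $p=\lceil e^{20}\rceil k$ and the largest $h\le k/d$ with $2pk^{h-1}\le n$. Then $h\ge2$ and $g\ge\min\{k^{\lfloor k/d\rfloor-1},n/(2pk)\}$.

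For the second, let $2\le h\le k/d$ and $n\ge Ck^{2h}$, and take $p=\lfloor n/(2g)\rfloor$. Then $p/k\ge n/(4k^h)\ge\sqrt n\ge e^{20}$, so Theorem 1 gives
$$t_{\min}^2N^*(d)\ge c\,k^{h-1}\log n. \tag{5}$$
Now set $h=\lfloor k/d\rfloor$. ∎

**Corollary 2.** *Let $\beta\ge1$ be an integer and $n\ge Ck^{2\beta+4}$. If $d\le k/(\beta+2)$, then the required trajectory length $N^*(d)/d$ is at least $c\,k^\beta\log n$.*

*Proof.* Use (5) with $h=\beta+2$, and divide by $d\le k$. ∎

Corollary 2 shows that the linear dependence of $d$ on $k$ in [1] cannot be improved with trajectories of length $k^{O(1)}\log n$. The next corollary shows that stability does not remove the exponential price.

**Corollary 3.** *Suppose that Assumption 1 holds, the input is admissible, $d\le k/2$ and $n\ge Ck^5$. Recovering the support of every nilpotent $A\in\mathcal C(n,k,1/2)$ with probability $2/3$ requires*
$$dT\ge \min\{cn/k^5,\;k^{\lfloor k/d\rfloor-1}\}.$$
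*In particular, for $d=1$ and $k=\lceil 2\log n/\log\log n\rceil$, it requires $T\ge n^{1-o(1)}$.*

*Proof.* Take $p=\lceil e^{20}\rceil k$ and the largest $h\le k/d$ with $6pk^{h+2}\le n$. Then $h\ge2$ and $g\ge\min\{k^{\lfloor k/d\rfloor-1},n/(6pk^4)\}$. If $dT\le g$, all conditions of Theorem 1, including that of its second statement, are satisfied. For the last claim, note that $k^{k-1}\ge n$ for large $n$. ∎

Thus, for experiments started at rest, even a spectral radius of zero does not make one short trajectory sufficient. The hard systems have columns with many nonzero elements, and their states grow exponentially during the experiment. Row sparsity and stability exclude neither feature.

Finally, we return to the general model of [1] with scalar blocks, where $A$, $B$ and $\Sigma_w$ are unknown.

**Theorem 3 (one more trajectory than the sparsity).** *Suppose that each row of $[A\ \ B]$ has at most $k_{\max}<n+m$ nonzero elements, each of magnitude at least $t_{\min}$. Let the inputs be independent $N(0,\Sigma_u)$ vectors, independent of the disturbances. Assume that $\Sigma_u\succeq\lambda I$ and $\Sigma_w\succeq\lambda I$ with $\lambda>0$, and that $(\Sigma_w)_{rr}\le\bar\sigma^2$ for all $r$. Put $\alpha=\min\{1,\lambda t_{\min}^2/\bar\sigma^2\}$. There is an estimator, depending only on $k_{\max}$ and $\alpha$, that recovers the support of $[A\ \ B]$ with probability at least $1-\delta$ whenever*
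$$(d-k_{\max})(T-1)\ge \frac{800}{\alpha^2}\Big((k_{\max}+1)\log(n+m)+\log\frac2\delta\Big). \tag{6}$$

For fixed $\alpha$ and $\delta$, it follows that $2k_{\max}$ trajectories of length $O(\log(n+m))$ suffice. The total number of samples is then of the same order as in [1]. Alternatively, $k_{\max}+1$ trajectories of length $O(k_{\max}\log(n+m))$ suffice. For the systems in the last statement of Corollary 3, this means $k+2$ trajectories of length $O(\log^2n)$.

## IV. Proofs

We begin with three elementary facts. Domination refers to the usual stochastic order.

**Lemma 1.** *Let $z\in\mathbb R^q$ be Gaussian with any mean and with covariance at least $\sigma^2I$. If $\mathcal V$ is a fixed affine subspace of dimension at most $l<q$, then $\mathrm{dist}^2(z,\mathcal V)$ dominates $\sigma^2\chi^2_{q-l}$.*

*Proof.* Write $z=\sigma z_0+z_1$, with $z_0$ standard Gaussian and independent of $z_1$. Condition on $z_1$ and project onto $q-l$ orthonormal directions orthogonal to $\mathcal V$. A noncentral chi-square variable dominates the central one. ∎

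**Lemma 2.** *Let $G$ be a $k\times k$ standard Gaussian matrix, and let $Z'$ be an independent matrix with finite second moments. Then $\mathbb E\log|\det(G+Z')|\ge\frac k2(\log k-3)$.*

*Proof.* Condition on $Z'$. The absolute determinant is the product of the distances from each row to the span of the preceding rows. By Lemma 1, its expected logarithm is at least $\frac12\sum_{j=1}^k\mathbb E\log\chi_j^2$. The digamma function satisfies $\psi(x)\ge\log x-1/x$, so $\mathbb E\log\chi^2_j=\log2+\psi(j/2)\ge\log j-2$. Finally, $\log k!\ge k\log k-k$. ∎

**Lemma 3.** *Let $Q_1,\dots,Q_q$ be adapted to a filtration, and suppose that each dominates $\sigma^2\chi^2_\nu$ conditionally on the past. Then $\mathbb E\exp(-s\sum_iQ_i/\sigma^2)\le(1+2s)^{-q\nu/2}$ for all $s\ge0$.*

*Proof.* Condition successively and use $\mathbb Ee^{-s\chi^2_\nu}=(1+2s)^{-\nu/2}$. ∎

Next, we construct the systems used in Theorem 1. All weights equal $1$ unless stated otherwise.

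**Basic module.** Take a complete $k$-ary tree of depth $h-1$. Every internal node reads its $k$ children, and each of the $g=k^{h-1}$ leaves reads the root. The module has at most $2g-1$ states. In $h$ steps, the root receives $g$ copies of its own value, while the noise collected on the way has size only $O(\sqrt g)$.

**Extended module.** Define
$$b=\lceil\log_2k\rceil,\quad \theta=k^{-1/b},\quad \tau=bT,\quad M=h+(b+1)T,\quad \Lambda=M(h-1)+T .$$
Note that $1/2\le\theta\le1/\sqrt2$. Call the root $o_0$, and add three parts to the basic module:

- *Amplifiers.* For $i=1,\dots,M$, add $h-1$ layers of $k$ states, followed by one output state $o_i$. Each state after the first layer, including $o_i$, reads all $k$ states of the preceding layer. Each state of the first layer reads the signed combination $o_0-o_1+o_2$ if $i=1$, the combination $o_{i+1}-o_1$ if $1<i<M$, and $-o_1$ if $i=M$.
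- *Return line.* Add $\Lambda$ layers of $k$ states. Each state of the first layer reads $o_1$, and each later state reads the whole preceding layer.
- *Tail.* Add states $\pi_1,\dots,\pi_\tau$. The state $\pi_\tau$ reads the last layer of the return line with weights $-1$. For $j<\tau$, the state $\pi_j$ reads $\pi_{j+1}$ with weight $\theta$. One leaf of the tree also reads $\pi_1$ with weight $\theta$.

These parts form a deadbeat controller whose action reaches the root only after time $T$.

**The random system.** Take $p$ disjoint modules, all basic or all extended, and one further state called the *sink*, which no state reads. Pad with isolated states to reach dimension $n$.

Draw a uniformly random $k$-element set $S\subset\{1,\dots,p\}$. For $j\in S$, draw $a_j$ independently and uniformly from $[-2t_{\min},-t_{\min}]\cup[t_{\min},2t_{\min}]$, and set $a_j=0$ otherwise. The sink reads the root of module $j$ with weight $a_j$. Call the resulting matrix $A_0$, and set
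$$A=DA_0D,$$
where $D$ is diagonal with independent uniform signs.

In the coordinates $Dx$, the system has state matrix $A_0$ and is driven by $e[t]=D(u[t]+w[t])$. Let $\Xi\in\mathbb R^{dT\times p}$ collect the values of the $p$ roots in these coordinates, over all trajectories and all times $0,\dots,T-1$.

The next two lemmas are the core of the lower bound.

**Lemma 4 (nilpotency).** *The extended module has at most $2g-1+4k^3T$ states. Its state matrix is nilpotent and has at most $k$ nonzero elements per row, each of magnitude in $[1/2,1]$.*

**Lemma 5 (nearly low rank).** *Let $dh\le k$. For either type of module and any admissible input, one can write $\Xi=\Phi Z-R$, possibly on an enlarged probability space, where:*

1. *$\Phi\in\mathbb R^{dT\times k}$ is deterministic.*
2. *$Z=G+Z'\in\mathbb R^{k\times p}$, with $G$ standard Gaussian and independent of $Z'$.*
3. *Every element of $Z$ has second moment at most $10$, and every element of $R$ has second moment at most $9/g$.*

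*The matrices $Z$ and $R$ are functions of $D$, the inputs, the disturbances in the modules, and independent auxiliary randomness.*

The upper bound rests on the following fact. Only about $k^{H-1}$ states can relay the value of one state to a given small set of states within a window of length $H$.

**Lemma 6 (excitation in a window).** *Under the assumptions of Theorem 2, fix $K\subset\{1,\dots,n\}$ with $|K|\le2k$, an index $j\in K$, and integers $t_0\ge0$ and $H\ge1$. Condition on $x[0],\dots,x[t_0]$ and on $x_l[t_0+s]$ for all $l\in K\setminus\{j\}$ and $1\le s\le H$. Then $(x_j[t_0+s])_{s=1}^H$ is Gaussian with covariance at least $\sigma_H^2I$, where*
$$\sigma_H^2=\frac1{4\min\{n,k^{H-1}\}}.$$

### A. Proof of Lemma 4

The claims about rows and weights follow from the construction, since $k\ge3$. The amplifiers contain at most $kMh$ states. The choice of parameters gives
$$\Lambda+\tau+h=Mh, \tag{7}$$
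so the return line and the tail together contain at most $kMh$ states. Since $h\le k$ and $b+1\le k$, we have $M\le2kT$. This proves the bound on the size.

Let $F$ be the state matrix of the module. It suffices to show that $\det(I-zF)=1$ for all $z$. Removing $o_0,\dots,o_M$ leaves an acyclic graph, so the corresponding principal block of $I-zF$ has determinant $1$. The Schur complement formula gives
$$\det(I-zF)=\det(I-P(z)).$$
Here $P_{ij}(z)$ is the sum of $(\text{weight})\cdot z^{\text{length}}$ over all paths from $o_j$ to $o_i$ whose interior avoids $o_0,\dots,o_M$.

Put $y=gz^h$. A passage through the tree contributes $y$, and a passage through an amplifier contributes $\pm y$. There are $k^\Lambda$ paths from $o_1$ to $o_0$ through the return line. Each has weight $-\theta^\tau=-k^{-T}$ and, by (7), length $Mh$. Together they contribute $-k^{M(h-1)}z^{Mh}=-y^M$. The rows of $I-P(z)$ are therefore the linear forms
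$$(1-y)o_0+y^Mo_1,\qquad -yo_0+(1+y)o_1-yo_2,\qquad yo_1+o_i-yo_{i+1}\quad(2\le i\le M),$$
with $o_{M+1}=0$.

The block indexed by $2,\dots,M$ is unit triangular. Eliminating it amounts to substituting $o_2=-(y+\dots+y^{M-1})o_1$. Hence
$$\det(I-P(z))=\det\begin{bmatrix}1-y&y^M\\-y&1+y+\dots+y^M\end{bmatrix}=1. \qquad∎$$

### B. Proof of Lemma 5

Fix one module and one trajectory, and let $\xi[t]$ be the value of the root. Set all states to zero for $t\le0$, and set $e[t]=0$ for $t<0$. For $t\ge T$, continue $e[t]$ with zero input and fresh disturbances.

For a tree node $v$, let $\ell(v)$ be its depth and put $\omega_v=1$. In the extended module, also put $\ell(\pi_j)=h-1+j$ and $\omega_{\pi_j}=\theta^j$. Unrolling (1) along the tree and the tail gives
$$\xi[t]=g\,\xi[t-h]+\eta[t]\quad(1\le t\le T),\qquad \eta[t]:=\sum_v\omega_v\,e_v[t-1-\ell(v)], \tag{8}$$
where the sum runs over the tree and, if present, the tail. The return line would enter (8) only through its values at time $t-h-\tau$. These vanish because $t\le T\le\tau$. We use the same formula to define $\eta[t]$ for all $t\ge1$.

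Let $\gamma_t=\sum_{v:\,\ell(v)<t}\omega_v^2$. Since $\theta^2\le1/2$, we have $1\le\gamma_t\le2g$. The terms of $\eta[t]$ carry distinct signs $D_{vv}$, which are independent of the inputs and disturbances. These terms are therefore orthogonal in $L^2$, and
$$\mathbb E\,\eta[t]^2\le2\gamma_t\le4g .$$
Define
$$r[t]=\sum_{q\ge1}g^{-q}\eta[t+qh],\qquad z_s=\eta[s]+r[s]\quad(1\le s\le h).$$
Minkowski's inequality and $g\ge3$ give
$$\mathbb E\,r[t]^2\le\frac{4g}{(g-1)^2}\le\frac9g,\qquad \mathbb E\,z_s^2\le\big(\sqrt{2\gamma_s}+\sqrt3\big)^2\le10\gamma_s .$$
Solving (8), we obtain
$$\xi[s+qh]=g^qz_s-r[s+qh]\qquad(1\le s\le h,\ q\ge0,\ s+qh\le T). \tag{9}$$

Let $Z$ have one row for each pair (trajectory, $s$) and one column for each module, with elements $z_s/\sqrt{\gamma_s}$. Let $R$ collect the values $r[t]$. Then (9) reads $\Xi=\Phi Z-R$, where the nonzero elements of $\Phi$ are the numbers $g^q\sqrt{\gamma_s}$. The rows of $\Phi$ and $R$ for $t=0$ are set to zero.

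Let $G$ collect the disturbance parts of the variables $\eta[s]/\sqrt{\gamma_s}$ for $1\le s\le h$. The elements of $Dw$ are independent standard Gaussians, independent of $D$ and the inputs. Each occurs in at most one of the sums $\eta[t]$. Hence $G$ is standard Gaussian and independent of $Z'=Z-G$.

So far, $Z$ has $dh\le k$ rows. Append $k-dh$ independent standard Gaussian rows to $Z$ and $G$, and the same number of zero columns to $\Phi$. ∎

### C. Proof of Lemma 6

Let $U_H=K$, and let $U_{s-1}$ consist of $U_s$ together with all states read by $U_s$. For $s\ge2$,
$$|U_s|\le\min\{n,\ 2k(1+k+\dots+k^{H-2})\}\le4\min\{n,k^{H-1}\}.$$
Given the past, the variables $x_l[t_0+s]$ with $l\in U_s$ and $1\le s\le H$ obey a closed recursion with independent $N(0,2)$ innovations. Their joint density is proportional to
$$\exp\Big(-\frac14\sum_{s=1}^H\sum_{l\in U_s}\big(x_l[t_0+s]-(Ax[t_0+s-1])_l\big)^2\Big).$$
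Condition on all of them except $z_s=x_j[t_0+s]$, $1\le s\le H$. With the convention $z_0=0$, the conditional precision matrix $\Gamma$ satisfies
$$z^\top\Gamma z=\frac12\sum_{s=1}^H(z_s-A_{jj}z_{s-1})^2+\frac12\sum_{s=2}^H\sum_{l\in U_s\setminus\{j\}}A_{lj}^2z_{s-1}^2\le\big(2+2\min\{n,k^{H-1}\}\big)\|z\|_2^2 .$$
Thus $\Gamma^{-1}\succeq\sigma_H^2I$. The lemma conditions on a subset of these variables, which can only increase a Gaussian conditional covariance. ∎

### D. Proof of Theorem 1

Use basic modules for the first statement and extended modules for the second. By the assumptions on $n$ and Lemma 4, the random matrix $A$ belongs to $\mathcal C(n,k,t_{\min})$. With extended modules, it is block triangular with nilpotent diagonal blocks, and hence nilpotent. The support of $A$ determines $S$, so it suffices to show that every estimator of $S$ has average error probability at least $1/2$.

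The proof has three steps:

1. We reduce the data to $k$ noiseless measurements of $a$ and $dT$ weak noisy ones.
2. We bound the information carried by each group.
3. We apply Fano's inequality.

*Step 1:* Reveal to the estimator the collection $\mathcal E$ consisting of $D$, the inputs, all disturbances outside the sink, and the auxiliary randomness of Lemma 5. This collection is independent of $(S,a)$ and determines $\Xi$, $Z$ and $R$. After subtracting the known input, the remaining observations are
$$Y=\Xi a+W,$$
where $W\sim N(0,I_{dT})$ is independent of $(\mathcal E,a)$. Define $V=Za$ and $Y'=W-Ra$. Since $Y=\Phi V+Y'$,
$$I(S;Y,\mathcal E)\le I(S;V\mid\mathcal E)+I(S;Y'\mid V,\mathcal E). \tag{10}$$

*Step 2:* The elements of $a$ are centered and uncorrelated, and $\mathbb E\|a\|_2^2=\frac73kt_{\min}^2$. By Lemma 5, each element of $V$ has second moment at most $\frac{70}3kt_{\min}^2$. The Gaussian distribution maximizes entropy for a given second moment, so
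$$\mathcal H(V\mid\mathcal E)\le\frac k2\log\Big(2\pi e\cdot\frac{70}3kt_{\min}^2\Big).$$
Given $S$ and $\mathcal E$, we have $V=Z_Sa_S$, where $a_S$ is uniform on a set of volume $(2t_{\min})^k$. Lemmas 2 and 5 give
$$\mathcal H(V\mid S,\mathcal E)=k\log(2t_{\min})+\mathbb E\log|\det Z_S|\ge\frac k2\log\big(4e^{-3}kt_{\min}^2\big).$$
Subtracting,
$$I(S;V\mid\mathcal E)\le\frac k2\log\frac{35\pi e^4}{3}\le4k. \tag{11}$$

For the second term in (10), note that $\mathcal H(Y'\mid S,V,\mathcal E)\ge\mathcal H(Y'\mid a,\mathcal E)=\mathcal H(W)$. The same maximum entropy bound, together with $\log(1+x)\le x$, yields
$$I(S;Y'\mid V,\mathcal E)\le\mathcal H(Y')-\mathcal H(W)\le\frac12\mathbb E\|Ra\|_2^2\le\frac{21}{2}\cdot\frac{k\,t_{\min}^2\,dT}{g}. \tag{12}$$

*Step 3:* By (2), the right side of (12) is at most $\frac14k\log(p/k)$. Since $\log(p/k)\ge20$, we also have $4k+\log2\le\frac14k\log(p/k)$. Fano's inequality and $\log\binom pk\ge k\log(p/k)$ now give
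$$\mathbb P(\hat S\ne S)\ge1-\frac{I(S;Y,\mathcal E)+\log2}{k\log(p/k)}\ge\frac12 . \qquad∎$$

### E. Proof of Theorem 2

Let $X\in\mathbb R^{d(T-1)\times n}$ collect the states at times $1,\dots,T-1$, and put $L=(k+2)\log n+\log(2/\delta)$. For a given row of $A$, write $a$ for its true value, $S$ for its support and $\hat a$ for its estimate.

*Step 1 (prediction error):* We have
$$x[t+1]-2u[t]=Ax[t]+(w[t]-u[t]).$$
The Gaussian sequences $w-u$ and $w+u$ are independent, and $X$ is a function of the latter. The response in (3) is therefore $Xa+\zeta$, where $\zeta\sim N(0,2I)$ is independent of $X$.

Choose a $k$-element set $J$ containing the support of $\hat a$, and let $\Pi_J$ be the projection onto the span of $X_J$ and $Xa$. Optimality of $\hat a$ gives $\|X(\hat a-a)\|_2^2\le2\zeta^\top X(\hat a-a)$, and hence $\|X(\hat a-a)\|_2\le2\|\Pi_J\zeta\|_2$. For each fixed $J$,
$$\mathbb P\big(\|\Pi_J\zeta\|_2^2\ge12L\big)\le\mathbb P(\chi_{k+1}^2\ge6L)\le2^{(k+1)/2}e^{-3L/2}\le e^{-L}.$$
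A union bound over rows and sets $J$ shows that, with probability at least $1-\delta/2$, every row satisfies
$$\|X(\hat a-a)\|_2^2\le48L. \tag{13}$$

*Step 2 (reduction to a distance):* Fix a $k$-element set $J$, put $K=J\cup S$, and fix $j\in K$. With $S'=S\setminus(J\cup\{j\})$, define
$$\mathcal V=\begin{cases}\mathrm{span}\big(X_{J\setminus\{j\}},\,X_{S'}a_{S'}\big),& j\in J,\\[2pt] \mathrm{span}(X_J)-a_j^{-1}X_{S'}a_{S'},& j\in S\setminus J.\end{cases}$$
In both cases, $\mathcal V$ is an affine subspace of dimension at most $k$, formed from the columns in $K\setminus\{j\}$. Every $a'$ supported on $J$ satisfies
$$\|X(a'-a)\|_2\ge|a_j'-a_j|\cdot\mathrm{dist}(X_j,\mathcal V). \tag{14}$$

*Step 3 (windows):* Let $H=\lfloor k/d\rfloor+1$ and $\nu=dH-k\ge1$. Divide the times $1,\dots,T-1$ into $q=\lfloor(T-1)/H\rfloor$ consecutive windows of length $H$, discarding any remainder. Condition (4) ensures that $q\ge1$. Since $\nu/(dH)\ge1/(k+1)$, it also ensures that
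$$q\nu\ge\frac{d(T-1)}{2(k+1)}\ge5L .$$

Let $Q_i$ be the squared distance between the restrictions of $X_j$ and $\mathcal V$ to the $dH$ rows in window $i$. Then $\mathrm{dist}^2(X_j,\mathcal V)\ge\sum_iQ_i$. The restriction of $\mathcal V$ depends only on the states in $K\setminus\{j\}$ during that window. By Lemmas 6 and 1 and the independence of the trajectories, $Q_i$ dominates $\sigma_H^2\chi_\nu^2$ conditionally on all states before the window. Lemma 3 with $s=1/2$ gives
$$\mathbb P\big(\mathrm{dist}^2(X_j,\mathcal V)\le\sigma_H^2q\nu/4\big)\le e^{q\nu/8}\,2^{-q\nu/2}\le e^{-q\nu/5}\le e^{-L}.$$

There are at most $n^{k+2}$ choices of the row, $J$ and $j$. With probability at least $1-\delta/2$, none of these events occurs. The error vanishes outside $J\cup S$, so (13) and (14) give
$$\|\hat A-A\|_\infty^2\le\frac{192L}{\sigma_H^2q\nu}\le\frac{1536\,(k+1)L\min\{n,k^{\lfloor k/d\rfloor}\}}{d(T-1)}\le\epsilon^2$$
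with probability at least $1-\delta$. ∎

### F. Proof of Theorem 3

Fix a row $a$ of $[A\ \ B]$, with index $r$ and support $S$, and put $\sigma^2=(\Sigma_w)_{rr}$. Let $X[t]\in\mathbb R^{d\times(n+m)}$ collect the states and inputs at time $t$, and let $y[t]\in\mathbb R^d$ collect the values $x_r^{(i)}[t+1]$. For $|J|=k_{\max}$, define
$$Q(J)=\sum_{t=1}^{T-1}\mathrm{dist}^2\big(y[t],\,\mathrm{span}\,X[t]_J\big).$$
Thus separate coefficients are fitted at each time. The estimate $\hat S$ is the intersection of all sets $J$ satisfying
$$Q(J)\le(1+\alpha/2)\min_{J'}Q(J'). \tag{15}$$
Put $\mu=(d-k_{\max})(T-1)$ and $\epsilon=\alpha/10$. Let $\mathcal F_t$ be generated by the states and inputs up to time $t$. The $t$th term of $Q(J)$ is $\mathcal F_{t+1}$-measurable.

First, suppose that $J\supseteq S$. The matrix $X[t]_J$ has full column rank almost surely. Given $\mathcal F_t$, the $t$th term therefore has law $\sigma^2\chi^2_{d-k_{\max}}$, so $Q(J)\sim\sigma^2\chi_\mu^2$. The standard chi-square tail bound [19, Example 2.11] gives
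$$\mathbb P\big(|Q(J)-\sigma^2\mu|\ge\epsilon\sigma^2\mu\big)\le2e^{-\mu\epsilon^2/8}. \tag{16}$$

Next, suppose that $J\not\supseteq S$. Given $\mathcal F_{t-1}$, the rows of $X[t]$ are independent Gaussians with covariance $\Sigma=\mathrm{diag}(\Sigma_w,\Sigma_u)\succeq\lambda I$. Given also $X[t]_J$, the elements of $y[t]$ are independent Gaussians with variance
$$\sigma^2+\min_{a'\text{ supported on }J}(a-a')^\top\Sigma(a-a')\ge\sigma^2+\lambda t_{\min}^2\ge(1+\alpha)\sigma^2=:v .$$
By Lemma 1, the $t$th term dominates $v\chi^2_{d-k_{\max}}$ given $\mathcal F_{t-1}$. Apply Lemma 3 separately to the odd and the even times. The Cauchy–Schwarz inequality then gives
$$\mathbb E\,e^{-sQ(J)/v}\le(1+4s)^{-\mu/4}\le e^{-\mu s+2\mu s^2}.$$
Choosing $s=\epsilon/4$ yields
$$\mathbb P\big(Q(J)\le(1-\epsilon)v\mu\big)\le e^{-\mu\epsilon^2/8}. \tag{17}$$

By (6) and a union bound, with probability at least $1-\delta$ none of the events in (16) and (17) occurs for any row or any $J$. For $0<\alpha\le1$,
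$$1+\epsilon\le(1+\alpha/2)(1-\epsilon),\qquad(1+\alpha/2)(1+\epsilon)<(1+\alpha)(1-\epsilon).$$
Hence (15) holds exactly when $J\supseteq S$. Since $k_{\max}<n+m$, the intersection of these sets is $S$. ∎

## V. Conclusion

We studied how far the number of trajectories in sparse system identification can be reduced by making them longer. For Gaussian systems with nondegenerate noise, one more trajectory than the row sparsity suffices, at a length logarithmic in the dimension. With $d\le k/2$ trajectories, bounded systems with identity input matrix, white input and isotropic noise require $k^{k/d+O(1)}\log n$ samples in high dimension, and this number is attainable. Neither stability nor open-loop input design with unit power per channel removes the exponential cost.

For large $n$, our two bounds differ by a factor of order $k^3$. We leave open the exact polynomial factor, the effect of feedback inputs, a matching upper bound for unknown or rank-deficient $B$ with few trajectories, and whether the upper bounds can be attained in polynomial time.
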